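\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Cop}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}
\begin{center}\Huge\bf
The critical angles between copositive matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{quote}{\bf Abstract}.
While computing the maximal angle between $3\times3$ copositive matrices, Gourion came across a second critical angle, whose cosine is $(1-\sqrt5)/2$. We ask which angles are critical for a copositive cone, and we answer completely: $\theta$ is a critical angle in some order if and only if $\pi/2\le\theta<\pi$ and $\cos\theta$ is an algebraic number. We also show that in order 3 there are exactly four critical angles. The main proof combines interpolation over a number field with a random construction on a finite plane.
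\end{quote}
\begin{quote}{\bf Mathematics Subject Classification.} 15B48, 52A40, 90C26, 05D40.\end{quote}
\begin{quote}{\bf Key words.} Convex cone, Copositive matrices, Critical angle, Algebraic number.\end{quote}

\section{Introduction}

Equip the space $\mathcal S_n$ of real symmetric matrices of order $n$ with $\langle A,B\rangle=\operatorname{Tr}AB$ and with the corresponding norm. Let $\Cop_n$ be the cone of copositive matrices, those for which $x^TAx\ge0$ whenever $x\ge0$. Its dual cone $\Cop_n^*$ consists of the completely positive matrices, which are the finite sums of matrices $xx^T$ with $x\geq0$.

The first order optimality conditions for maximizing the angle between two matrices $A,B\in\Cop_n$ of unit norm are
\begin{equation}\label{crit}
B-\langle A,B\rangle A\in\Cop_n^*,\qquad A-\langle A,B\rangle B\in\Cop_n^*.
\end{equation}
Following Iusem and Seeger \cite{IS1,IS2}, a solution with $A\ne B$ is a \emph{critical pair}, and $\arccos\langle A,B\rangle$ is then a \emph{critical angle}. The set of critical angles of a cone is its \emph{angular spectrum}. It is finite for polyhedral cones \cite{IS2}, it can be infinite in general \cite{IS3}, and it has been studied for elliptic and spectral cones in \cite{IS4}. Cones in which every critical pair is maximal are the subject of \cite{ST}. For numerical methods, see \cite{BGS,OSS}.

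For copositive matrices, attention has gone to the largest critical angle. It equals $3\pi/4$ for $n=2$ (Hiriart-Urruty and Seeger \cite{HS}) and for $n=3$ (Gourion \cite{Go}), and it tends to $\pi$ with $n$ (Goldberg and Shaked-Monderer \cite{GS}). In one case of his analysis, Gourion finds a critical pair of $\Cop_3$ which is not maximal and whose inner product is $(1-\sqrt5)/2$. Where does the golden ratio come from, and which other numbers can appear in this way? We have not found this question in the literature, nor the angular spectrum of $\Cop_n$ for any $n\ge3$.

We will show that the inner products of critical pairs, taken over all orders, are exactly the algebraic numbers in $(-1,0]$. No condition is needed on their degree or on their conjugates. Section 2 contains general facts on critical pairs and explains the golden ratio as the spectral radius of a graph. In section 3 we determine the angular spectrum of $\Cop_3$. In section 4 we prove the main result. Section 5 contains some final comments.

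\section{Preliminaries}

\subsection{Copositive matrices}

A \emph{zero} of $A\in\Cop_n$ is a nonzero vector $x\ge0$ with $x^TAx=0$. If $X=\sum x_jx_j^T$ with nonzero $x_j\ge0$, then $\langle A,X\rangle=0$ if and only if every $x_j$ is a zero of $A$. The following facts are classical.

\begin{proposition}\label{basic}
Let $A\in\Cop_n$.
\begin{itemize}
\item[(i)] If $x$ is a zero of $A$, then $(Ax)_i=0$ whenever $x_i>0$. If all entries of $x$ are positive, then $A$ is positive semidefinite.
\item[(ii)] If $X\in\Cop_m^*$, then $A\otimes X$ and $X\otimes A$ are copositive.
\end{itemize}
\end{proposition}

\begin{proof}
A zero minimizes the quadratic form on the orthant, which gives (i). For (ii) we may take $X=xx^T$ with $x\ge0$. If $z\ge0$, then $z^T(A\otimes X)z=y^TAy$ with $y=(I\otimes x^T)z\ge0$. The other product is treated alike.
\end{proof}

\subsection{Critical angles}

\begin{definition}
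We write $\Sigma_n$ for the set of numbers $c=-\langle A,B\rangle$, where $(A,B)$ is a critical pair of $\Cop_n$, and $\Sigma=\bigcup_n\Sigma_n$.
\end{definition}

Since $\Cop_n$ is pointed, $\Sigma_n\subset(-1,1)$. The pair $(e_1e_1^T,e_2e_2^T)$ shows that $0\in\Sigma_n$ for $n\ge2$. The next lemma is a form of the duality between the critical angles of a cone and those of its dual \cite{IS2}.

\begin{lemma}\label{dual}
We have $\Sigma_n\subset[0,1)$. A number $c\in(0,1)$ lies in $\Sigma_n$ if and only if there are nonzero $X,Y\in\Cop_n^*$ such that
\begin{equation}\label{XY}
A:=Y-cX\in\Cop_n,\qquad B:=X-cY\in\Cop_n,\qquad \langle A,X\rangle=\langle B,Y\rangle=0 .
\end{equation}
In that case $\|A\|=\|B\|\neq0$, and $(A,B)$ is a critical pair after normalization.
\end{lemma}

\begin{proof}
Given a critical pair, the matrices $X=B+cA$ and $Y=A+cB$ are nonzero and completely positive. Hence $0\le\langle X,Y\rangle=c(1-c^2)$, so $c\ge0$. After division by $1-c^2$, they satisfy (\ref{XY}).

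Conversely, (\ref{XY}) gives $\langle X,Y\rangle=c\|X\|^2=c\|Y\|^2$. It follows that $\|A\|^2=\|B\|^2=(1-c^2)\|X\|^2$ and $\langle A,B\rangle=-c\|A\|^2$. Condition (\ref{crit}) for the normalized pair comes from
\begin{equation}\label{inv}
B+cA=(1-c^2)X,\qquad A+cB=(1-c^2)Y.
\end{equation}
\end{proof}

\begin{proposition}\label{prod}
We have $\Sigma_n\subset\Sigma_{n+1}$. If $c_1\in\Sigma_m$ and $c_2\in\Sigma_n$, then $c_1c_2\in\Sigma_{mn}$.
\end{proposition}

\begin{proof}
For the inclusion, add a zero row and column. For the product, assume $c_1,c_2>0$ and take matrices as in (\ref{XY}). Put $X=X_1\otimes X_2$ and $Y=Y_1\otimes Y_2$. Then
$$Y-c_1c_2X=A_1\otimes Y_2+c_1X_1\otimes A_2$$
is orthogonal to $X$, and it is copositive by Prop.~\ref{basic}. The same holds with $X$ and $Y$ exchanged.
\end{proof}

The necessary condition in our main result comes from a standard argument of Sard type. We use three facts from \cite{BPR}. Quantifiers can be eliminated over $\R$ without leaving rational coefficients. A semialgebraic set has finitely many connected components. Two points of one component are joined in it by a continuous path which is differentiable outside a finite set.

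\begin{proposition}\label{finite}
The set $\Sigma_n$ is finite and its elements are algebraic.
\end{proposition}

\begin{proof}
The critical pairs form a semialgebraic set defined over $\Q$. Let $(A(t),B(t))$ be a path in this set, differentiable at an interior time $t$, and let $X=B(t)-\langle A(t),B(t)\rangle A(t)$. The function $s\mapsto\langle X,A(s)\rangle$ is nonnegative and vanishes at $t$, so $\langle X,A'(t)\rangle=0$. As $\langle A(t),A'(t)\rangle=0$, we get $\langle B(t),A'(t)\rangle=0$. Likewise $\langle A(t),B'(t)\rangle=0$. Thus $\langle A,B\rangle$ is constant on each component. So $\Sigma_n$ is a finite semialgebraic subset of $\R$ defined over $\Q$, and such a set consists of algebraic numbers.
\end{proof}

Our first examples come from graphs.

\begin{proposition}\label{graph}
Let $H$ be a connected simple bipartite graph with $n\ge2$ edges, and let $\rho$ be the spectral radius of its adjacency matrix. Then $1/\rho\in\Sigma_n$.
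\end{proposition}

\begin{proof}
Note that $\rho>1$. Let $(p_u)$ be a positive eigenvector for $\rho$, and index $\R^n$ by the edges. For a vertex $u$, let $x_u$ have entry $\sqrt{p_v}$ at each edge $uv$, and $0$ at the edges which avoid $u$. Then $\|x_u\|^2=\rho p_u$. Let $X$ be the sum of the $x_ux_u^T$ over the left vertices, and $Y$ the sum over the right vertices.

The edge sets of the left vertices partition the indices. On the block of a left vertex $u$, the principal submatrix of $Y-X/\rho$ is $p_uI-x_ux_u^T/\rho$. It is positive semidefinite and annihilates $x_u$. Outside these blocks, $Y-X/\rho$ is nonnegative. Hence it is copositive and orthogonal to $X$. Exchanging left and right, we obtain (\ref{XY}).
\end{proof}

The path with two edges, the path with three edges and the star with three edges have spectral radii $\sqrt2$, $(1+\sqrt5)/2$ and $\sqrt3$. The first gives the maximal angle of $\Cop_3$, and the second gives Gourion's critical pair.

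\section{The critical angles between copositive matrices of size 3}

In order 3, these three graphs account for all the obtuse critical angles.

\begin{theorem}\label{three}
The cone $\Cop_3$ has exactly four critical angles:
$$\frac\pi2,\qquad\arccos\Big(-\frac1{\sqrt3}\Big),\qquad\arccos\frac{1-\sqrt5}{2},\qquad\frac{3\pi}4 .$$
\end{theorem}

We have seen that all four occur. For the converse, let $c\in(0,1)$ and $A,B,X,Y$ satisfy (\ref{XY}). We borrow from \cite{Go} the division into cases according to the numbers $a\ge b$ of negative entries of $A$ and $B$ above the diagonal. By (\ref{inv}), a negative entry of either matrix faces a positive entry of the other. Hence $a+b\le3$ and $b\le1$.

\subsection{Cases $(a,0)$}

Here $B$ is nonnegative, so $b_{ij}Y_{ij}=0$ for all $i,j$. If $b_{ii}>0$, then $Y_{ii}=0$ and $a_{ii}=-cb_{ii}<0$, which is impossible. So $B$ has zero diagonal, and $\det B=2b_{12}b_{13}b_{23}\ge0$. It follows that $B$ has exactly one positive eigenvalue. By the Perron--Frobenius theorem, $B=xx^T-P$ with $x\ge0$, $P$ positive semidefinite and $Px=0$. From (\ref{inv}) we get $(1-c^2)X-xx^T=cA-P$, whence
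$$\|cA-P\|^2=\langle(1-c^2)X-xx^T,\,cA-P\rangle=-(1-c^2)\langle X,P\rangle-c\,x^TAx\le0.$$
Therefore $cA=P$, $(1-c^2)X=xx^T$ and $c=\|P\|/\|B\|$.

If $\det B=0$, the spectrum of $B$ is proportional to $(1,0,-1)$ and $c=1/\sqrt2$. If $\det B>0$, then $Y$ is diagonal, so $(1-c^2)b_{ij}=x_ix_j>0$ for $i\ne j$. Since $x$ is an eigenvector of $B$, the number $\|x\|^2-x_i^2$ does not depend on $i$. So the $x_i$ are equal, the spectrum of $B$ is proportional to $(2,-1,-1)$, and $c=1/\sqrt3$.

\subsection{Cases $(1,1)$ and $(2,1)$}

After a permutation, $b_{23}<0$ and $a_{12}<0$. Then $a_{11}$, $a_{23}$, $b_{12}$, $b_{22}$, $b_{33}$, $X_{12}$ and $Y_{23}$ are positive. Write $B=P+N$, where $P$ is obtained from $B$ by setting the first row and column to zero. Then $P$ is positive semidefinite and $N$ is nonnegative.

A zero $y$ of $B$ satisfies $Py=0$ and $y_1y_2=0$. The first condition places $(y_2,y_3)$ on a fixed line, and forces $y_2,y_3$ to be both zero or both positive. Hence
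$$Y=Y_{11}e_1e_1^T+yy^T,\qquad y=(0,y_2,y_3)^T,\quad y_2,y_3>0,\quad Y_{11}\ge a_{11}>0.$$

Since $\langle P,Y\rangle=0$, we have $\langle P,A\rangle=-c\langle P,B\rangle=-c\|P\|^2<0$. So $A$ is not positive semidefinite, and it has no zero with full support. As $a_{23}>0$, every zero of $A$ is supported in $\{1,2\}$ or in $\{1,3\}$. As $a_{11}>0$, each of these two sets carries at most one ray of zeros. Hence
$$X=xx^T+x'x'^T,\qquad x=(x_1,x_2,0)^T,\quad x'=(x_1',0,x_3')^T,\quad x_1,x_2>0.$$

Prop.~\ref{basic}(i) for the zeros $e_1$ and $y$ of $B$ gives
$$X_{11}=cY_{11},\qquad X_{22}=X_{33}=c(Y_{22}+Y_{33}).$$
In particular $x_3'>0$. For the zeros $x$ and $x'$ of $A$ it gives
$$Y_{11}=c(X_{11}+X_{22}),\qquad Y_{22}=c\|x\|^2,\qquad Y_{33}=c\|x'\|^2 .$$
Since $\|x\|^2+\|x'\|^2=\operatorname{Tr}X$, we obtain
$$\begin{bmatrix}X_{11}\\X_{22}\end{bmatrix}=c^2\begin{bmatrix}1&1\\1&2\end{bmatrix}\begin{bmatrix}X_{11}\\X_{22}\end{bmatrix}.$$
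This vector is positive, so $c^{-2}=(3+\sqrt5)/2$ and $c=(\sqrt5-1)/2$. Theorem \ref{three} is proved.

\section{The critical angles between copositive matrices of arbitrary size}

We now come to the main result.

\begin{theorem}\label{main}
For $\theta\in[0,\pi]$, the following are equivalent:
\begin{itemize}
\item[(i)] $\theta$ is a critical angle of $\Cop_n$ for some $n$;
\item[(ii)] $\theta$ is a critical angle of $\Cop_n$ for all sufficiently large $n$;
\item[(iii)] $\pi/2\le\theta<\pi$ and $\cos\theta$ is algebraic.
\end{itemize}
\end{theorem}

The proof separates the equalities in (\ref{XY}) from the copositivity conditions. The equalities will be supplied by the following objects.

\begin{definition}
A \emph{Perron system} of value $\beta$ is a finite nonempty family of nonnegative unit vectors $v_1,\dots,v_M$ such that, with $E=\sum_jv_jv_j^T$, the equality $Ev_j=\beta v_j$ holds on the support of $v_j$, for every $j$.
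\end{definition}

\begin{proposition}\label{perron}
For every algebraic number $\alpha>0$, there is a Perron system whose value is a rational multiple of $\alpha$.
\end{proposition}

\begin{proposition}\label{plant}
Let $1/2\le c<1$. If some Perron system has a value which is a rational multiple of $c/(1-c)$, then $c\in\Sigma$.
\end{proposition}

These two propositions imply the theorem. Indeed, (i) and (ii) are equivalent by Prop.~\ref{prod}, and they imply (iii) by Lemma \ref{dual} and Prop.~\ref{finite}. Conversely, we know that $0\in\Sigma$. If $c\in(0,1)$ is algebraic, choose an integer $j$ with $c^{1/j}\ge1/2$. The two propositions give $c^{1/j}\in\Sigma$, and Prop.~\ref{prod} gives $c\in\Sigma$.

Prop.~\ref{perron} is proved in the next two subsections, and Prop.~\ref{plant} in the last three.

\subsection{An equation with rational weights}

We write $x\cdot y=\sum x_iy_i$, without conjugation even for complex vectors.

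\begin{lemma}\label{weights}
Let $\alpha>0$ be algebraic. There exist a permutation group $G$ of a finite set $V$, a nonzero vector $x\in\R^V_+$, a rational number $\kappa>0$ and a function $w:G\to\Q\cap(1,3)$ with $w(g)=w(g^{-1})$, such that, with $L=3^{|G|}$,
\begin{equation}\label{eqw}
R_w(x):=\sum_{g\in G}w(g)\,(x\cdot gx)\,gx=(\kappa\alpha-L)(x\cdot x)\,x\quad\text{on the support of }x.
\end{equation}
\end{lemma}

\begin{proof}
Since the weights are rational, all Galois conjugates of (\ref{eqw}) must hold together. We first satisfy the conjugate equations with isotropic vectors, for which both sides vanish, and we then perturb.

\medskip\noindent\emph{Step 1: the group.}
Let $K=\Q(\alpha)$ have degree $d$. Let $V$ consist of two halves of size $4d$, and let $G$ be the group of all permutations which preserve or exchange the halves. Choose $d$ disjoint pairs of points in each half, and let $S$ be the union of these $2d$ pairs. For $z=(z',z'')\in\CC^d\times\CC^d$, let $Tz\in\CC^V$ be equal to $z_i'$ on the $i$th pair of the first half, to $z_i''$ on the $i$th pair of the second half, and to $0$ outside $S$.

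Consider the quadratic forms $f_g(z)=Tz\cdot gTz$. Let $W$ be the space of functions $w:G\to\R$ such that $w(g)$ depends only on the form $f_g$, and put $F_w=\sum_gw(g)f_g^2$. For $w\in W$ we have $w(g^{-1})=w(g)$, and $w(\tau g)=w(g)$ if $\tau$ is the transposition of one of the chosen pairs. Hence $\nabla F_w(z)=4T^TR_w(Tz)$, and $R_w(Tz)$ is constant on each pair. As $T^TT=2I$, the equality in (\ref{eqw}) holds on $S$ for $x=Tz$ if and only if
\begin{equation}\label{grad}
\nabla F_w(z)=16(\kappa\alpha-L)(z\cdot z)\,z.
\end{equation}

We claim that the $F_w$, $w\in W$, are exactly the real quartic forms invariant under $z\mapsto\tilde z:=(z',-z'')$. Each $f_g$ is even or odd in $z''$, so each $F_w$ is invariant. Conversely, an invariant quartic monomial can be written $z_iz_jz_kz_l$, where the pairs $i,j$ lie in one half and the pairs $k,l$ lie in one half (repetitions are allowed). There is $g\in G$ which sends the first point of pair $i$ to the first point of pair $j$, the second point of pair $k$ to the second point of pair $l$, and all other points of $S$ outside $S$. Then $f_g=z_iz_j+z_kz_l$. In the same way, $z_iz_j$ and $z_kz_l$ are among the $f_g$. The monomial is a linear combination of the squares of these three forms, which proves the claim.

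\medskip\noindent\emph{Step 2: an equation over $K$.}
Choose rational numbers $r_1<\alpha<r_2$ such that $[r_1,r_2]$ contains no other conjugate of $\alpha$, and set $\eta=(\alpha-r_1)(r_2-\alpha)$. Then $\eta>0$, while $\sigma(\eta)<0$ for every real embedding $\sigma\ne\mathrm{id}$ of $K$.

Substitute $z=(u,\sqrt\eta\,v)$ in (\ref{grad}) and divide the last $d$ coordinates by $\sqrt\eta$. Since $F_w$ is invariant, the square root disappears and we obtain
\begin{equation}\label{overK}
\Phi_w(u,v)=16(\kappa\alpha-L)(u\cdot u+\eta\,v\cdot v)\,(u,v).
\end{equation}
Here $\Phi_w$ is linear in $w$, and its coordinates are polynomials in $w,u,v,\eta$ with rational coefficients.

We first solve (\ref{overK}) with real $w,\kappa$ and with $u,v\in K_\R^d$, where $K_\R=K\otimes_\Q\R$. Recall that $K_\R$ is the algebra of families $(a_\sigma)$ of complex numbers, indexed by the $d$ embeddings $\sigma:K\to\CC$, such that $a_{\bar\sigma}=\overline{a_\sigma}$. The field $K$ is dense in it. The $\sigma$-component of (\ref{overK}) is equivalent to (\ref{grad}), with $\sigma(\alpha)$ in place of $\alpha$, at the point $z_\sigma=(u_\sigma,\sqrt{\sigma(\eta)}\,v_\sigma)$.

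\medskip\noindent\emph{Step 3: a solution over $K_\R$.}
Let $w^\star$ be the constant function $2$, and let $u^\star_{\rm id}=\mathbf 1$ be the vector of ones. Distribute an orthonormal basis of $\mathbf 1^\perp\subset\R^d$ among the other embeddings as follows. A real embedding receives one vector $e$, and $u^\star_\sigma=e$. A pair of complex conjugate embeddings receives two vectors $e,e'$, and $u^\star_\sigma=e+ie'$, $u^\star_{\bar\sigma}=e-ie'$. Put $v^\star_\sigma=u^\star_\sigma/\sqrt{|\sigma(\eta)|}$. Then
$$z_\sigma=(u_\sigma^\star,\varepsilon_\sigma u_\sigma^\star),\qquad|\varepsilon_\sigma|=1,$$
where $\varepsilon_{\rm id}=1$ and $\varepsilon_\sigma=\pm i$ for the other real embeddings.

For $\sigma\ne\mathrm{id}$, the vector $x=Tz_\sigma$ satisfies $x\cdot x=0$ and has zero sum on each half of $V$. The group $G$ has three orbits on $V\times V$: equal points, distinct points of one half, and points of different halves. The sum of $x_ix_j$ over each of these orbits is therefore zero. Hence $\sum_g(gx)(gx)^T=0$ and $R_{w^\star}(x)=0$. Both sides of the $\sigma$-component vanish, whatever $\kappa$ is.

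For $\sigma=\mathrm{id}$, the vector $x=Tz_\sigma$ is the indicator of $S$. Its stabilizer in $G$ is transitive on $S$, so $R_{w^\star}(x)$ is a positive constant on $S$. This component therefore holds for some real $\kappa^\star>0$.

\medskip\noindent\emph{Step 4: perturbation.}
We claim that $w\mapsto\Phi_w(u^\star,v^\star)$ maps $W$ onto $K_\R^{2d}$. It suffices to check this after complexification. By Step 1, we must show that the gradients of a complex invariant quartic form can be prescribed freely at the $d$ points $z_\sigma$.

The $u^\star_\sigma$ form a basis of $\CC^d$, so the $z_\sigma$ and $\tilde z_\sigma$ together form a basis of $\CC^{2d}$. Fix $\sigma$ and a linear form $\psi$. Let $\lambda$ be the linear form equal to $1$ at $z_\sigma$ and to $0$ at the other basis vectors. The differential of
$$F=\lambda^3\big(\psi-\tfrac34\psi(z_\sigma)\lambda\big)$$
is $\psi$ at $z_\sigma$ and $0$ at the other basis vectors. So the invariant form $F(z)+F(\tilde z)$ has differential $\psi$ at $z_\sigma$, and $0$ at $z_{\sigma'}$ for $\sigma'\ne\sigma$. The claim follows.

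Consequently, for $(u,v,\kappa)$ near $(u^\star,v^\star,\kappa^\star)$, the linear system (\ref{overK}) has a solution $w\in W$ with values in $(1,3)$. Choose such a triple with $u,v\in K^d$ and $\kappa\in\Q$, close enough that $u$, $v$ and $\kappa$ are positive. Written in a $\Q$-basis of $K$, the system has rational coefficients. Its rational solutions are thus dense among its real ones, and we may take $w$ rational. The vector $x=T(u,\sqrt\eta\,v)$ is nonnegative, has support $S$ and satisfies (\ref{eqw}).
\end{proof}

\subsection{From weights to a Perron system}

\begin{proof}[Proof of Prop.~\ref{perron}]
Take the data of Lemma \ref{weights}. Let $\hat w$ be equal to $w$, except that $\hat w(1)=w(1)+L$. Then $R_{\hat w}(x)=\kappa\alpha\|x\|^2x$ on the support of $x$. We will realize the weights as overlaps of sets.

To each subset $e\subset G$ with one or two elements, attach a rational number $t_e$ by
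$$1+t_{\{g,g'\}}=w(g^{-1}g')\quad(g\ne g'),\qquad 1+t_{\{g\}}=\hat w(1)\Big/\prod_{g'\ne1}w(g').$$
Since $1<w<3$ and $L=3^{|G|}$, all $t_e$ are positive. For all $g,g'$, equal or not,
\begin{equation}\label{te}
\prod_{e\ni g,g'}(1+t_e)=\hat w(g^{-1}g').
\end{equation}
Choose an integer $m\ge2$ such that all $D_e=(m-1)/t_e$ are integers, and let
$$Z=\prod_e\{1,\dots,m\}^{D_e}.$$
A \emph{$g$-cylinder} is a subset of $Z$ obtained by choosing, for each $e\ni g$, one of the $D_e$ coordinates of the factor $e$ and fixing its value. It has density $m^{-|G|}$ in $Z$. The number $\nu=\prod_{e\ni g}mD_e$ of $g$-cylinders does not depend on $g$.

Fix a $g$-cylinder $C$ and a point $\omega\in C$, and let $C'$ be a uniformly random $g'$-cylinder. The expectation of $\mathbf 1_{C'}(\omega)|C\cap C'|/|C|$ is a product over the sets $e\ni g'$. If $g\notin e$, the factor is $m^{-2}$. If $g\in e$, it is
$$\frac1m\Big(\frac1{D_e}+\Big(1-\frac1{D_e}\Big)\frac1m\Big)=\frac{1+t_e}{m^2}.$$
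By (\ref{te}), the sum over all $g'$-cylinders satisfies
\begin{equation}\label{overlap}
\sum_{C'}\mathbf 1_{C'}(\omega)\frac{|C\cap C'|}{|C|}=\nu m^{-2|G|}\,\hat w(g^{-1}g').
\end{equation}

Now consider the nonnegative unit vectors
$$v_{g,C}=\frac{gx}{\|x\|}\otimes\frac{\mathbf 1_C}{\sqrt{|C|}},\qquad g\in G,\quad C\text{ a $g$-cylinder},$$
and let $E=\sum v_{g,C}v_{g,C}^T$. By (\ref{overlap}), on the support of $v_{g,C}$ we have
$$Ev_{g,C}=\nu m^{-2|G|}\,\frac{gR_{\hat w}(x)}{\|x\|^3}\otimes\frac{\mathbf 1_C}{\sqrt{|C|}}=\nu m^{-2|G|}\kappa\alpha\;v_{g,C}.\qedhere$$
\end{proof}

\subsection{A random pair of completely positive matrices}

We turn to Prop.~\ref{plant}. Let $1/2\le c<1$ and $\alpha=c/(1-c)\ge1$. Let $v_1,\dots,v_M$ be a Perron system of value $\beta$, with $\beta/\alpha\in\Q$. Note that $1\le\beta\le M$, since $\beta=\sum_j(v_1\cdot v_j)^2$. Delete the coordinates at which all the $v_j$ vanish. Then double the system: put $u_j=(v_j,0)$ and $u_{j+M}=(0,v_j)$, with indices modulo $2M$. This is a Perron system of value $\beta$ in some $\R^h$, and $u_j\cdot u_{j+M}=0$. From now on
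$$E=\sum_{j=1}^{2M}u_ju_j^T,\qquad \bar u=\frac1{2M}\sum_{j=1}^{2M}u_j,\qquad |y|_E=\sqrt{y^TEy}.$$
The entries of $\bar u$ and the diagonal entries of $E$ are positive. Moreover
\begin{equation}\label{facts}
Eu_j\ge\beta u_j\ \text{entrywise},\qquad|u_j|_E^2=\beta,\qquad|u_j\cdot y|\le|y|_E\quad(y\in\R^h).
\end{equation}

By Dirichlet's theorem, there are infinitely many primes $q$ for which
$$r=\frac{q-1}{2M}\qquad\text{and}\qquad k=1+\frac{r\beta}{\alpha}$$
are integers. They satisfy $k\le q$ and
\begin{equation}\label{balance}
(1-c)r\beta=c(k-1).
\end{equation}
We let $q\to\infty$ along these primes. The symbols $O$, $\Omega$ and $o$ denote bounds which depend only on $c$ and on the Perron system.

Fix $J\subset\mathbb F_q$ with $|J|=k$. The \emph{points} are the elements of the grid $J\times\mathbb F_q$. The \emph{lines} are the graphs over $J$ of the affine functions with nonzero slope. A line has $k$ points, and it meets each row and each column of the grid at most once. Two points in different rows and different columns lie on exactly one line.

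Split the $q-1$ slopes into $r$ groups of size $2M$. For each point $p$ and each group, choose a uniformly random bijection from the group to $\mathbb Z/2M\mathbb Z$. All these choices are independent. If $p\in\ell$ and the bijection at $p$ sends the slope of $\ell$ to $j$, put $u_{p\ell}=u_j$ and $u'_{p\ell}=u_{j+M}$. (Randomizing the lines of a finite geometry is a familiar device in Ramsey theory, see for instance \cite{MV}. The bijections, as in random lifts of graphs \cite{AL}, keep the structure exactly regular.)

Let $n=kqh$, and write $z\in\R^n$ as a family of blocks $z_p\in\R^h$ indexed by the points. For a line $\ell$, let $x_\ell$ and $y_\ell$ have blocks $u_{p\ell}$ and $u'_{p\ell}$ respectively at the points $p\in\ell$, and zero blocks elsewhere. Define
$$X=\sum_\ell x_\ell x_\ell^T,\qquad Y=\sum_\ell y_\ell y_\ell^T,\qquad A=Y-cX.$$
The blocks of $A$ are
\begin{equation}\label{blocks}
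A_{pp}=(1-c)rE,\qquad A_{pp'}=u'_{p\ell}(u'_{p'\ell})^T-c\,u_{p\ell}u_{p'\ell}^T\quad(p\ne p'\text{ on a line }\ell),
\end{equation}
and the remaining blocks are zero. Outside the diagonal blocks, all entries lie in $[-1,1]$.

We will show that $\langle A,X\rangle=0$ always, and that $A$ is copositive with probability $1-o(1)$. Adding $M$ to all the bijections preserves their distribution and exchanges $X$ and $Y$. So (\ref{XY}) will hold with probability $1-o(1)$, and Prop.~\ref{plant} will follow.

\begin{lemma}\label{line}
We have $x_\ell^TAx_\ell=0$ for every line $\ell$, so $\langle A,X\rangle=0$. If $z\ge0$ is supported on $\ell$, there is $t\ge0$ such that
$$z^TAz\ge\frac{(1-c)r}{2k}\Big(\sum_{p\in\ell}|z_p-tu_{p\ell}|_E\Big)^2.$$
\end{lemma}

\begin{proof}
By (\ref{blocks}) and (\ref{balance}), $x_\ell^TAx_\ell=(1-c)r\beta k-ck(k-1)=0$. For the inequality, let $a_p=u_{p\ell}\cdot z_p$, and let $t$ be the mean of the $a_p$ over $\ell$. By (\ref{facts}),
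$$|z_p|_E^2=|z_p-a_pu_{p\ell}|_E^2+2a_pz_p^TEu_{p\ell}-\beta a_p^2\ge|z_p-a_pu_{p\ell}|_E^2+\beta a_p^2.$$
We discard the nonnegative terms in $u'$ and use (\ref{balance}):
\begin{align*}
z^TAz&\ge(1-c)r\sum_p|z_p-a_pu_{p\ell}|_E^2+c(k-1)\sum_pa_p^2-c\sum_{p\ne p'}a_pa_{p'}\\
&=(1-c)r\sum_p|z_p-a_pu_{p\ell}|_E^2+ck\sum_p(a_p-t)^2\\
&\ge(1-c)r\sum_p\Big(|z_p-a_pu_{p\ell}|_E^2+|(a_p-t)u_{p\ell}|_E^2\Big).
\end{align*}
The triangle and Cauchy--Schwarz inequalities finish the proof.
\end{proof}

\subsection{Two concentration estimates}

We use McDiarmid's inequality \cite{Mc}. Suppose that $f$ is a function of independent random variables, and that changing the $i$th variable changes $f$ by at most $d_i$. Then
$$\mathbb P(|f-\mathbb Ef|\ge s)\le2\exp\Big(-2s^2\Big/\sum d_i^2\Big).$$
Our variables are the random bijections.

\begin{lemma}\label{gradient}
There is a constant $\delta>0$ such that, with probability $1-o(1)$, all entries of $(Ax_\ell)_p$ are at least $\delta q$, for all lines $\ell$ and all points $p\notin\ell$.
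\end{lemma}

\begin{proof}
We have $(Ax_\ell)_p=\sum_{p'\in\ell}A_{pp'}u_{p'\ell}$, and the terms are bounded. All but at most two points $p'\in\ell$ are joined to $p$ by a line, and these lines have distinct slopes. At most $2M$ of these slopes are in the same group as the slope of $\ell$. For the other points $p'$, the term depends on three different bijections, and its expectation is $(1-c)\|\bar u\|^2\bar u$. So each entry of the sum has expectation $\Omega(q)$.

The sum depends on $O(q)$ bijections, and each of them affects at most $2M$ terms. An entry therefore falls below half its expectation with probability $\exp(-\Omega(q))$. There are only $O(q^4)$ entries to consider.
\end{proof}

Let $\Delta$ be the standard simplex of $\R^n$. For $z\in\Delta$, let $\zeta_p$ be the sum of the entries of $z_p$, and let $\zeta(U)=\sum_{p\in U}\zeta_p$ for a set of points $U$. Fix a constant $C$ such that, for all our primes,
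\begin{equation}\label{C}
\frac{h}{(1-c)r\min_iE_{ii}}\le\frac Cq .
\end{equation}
Call $z$ \emph{flat} if $\zeta_p\le C/q$ for all $p$. Let $\HH(z)$ be the set of lines with $\zeta(\ell)>q^{-1/4}$. If $z$ is flat, any $j$ of these lines satisfy
\begin{equation}\label{heavy}
jq^{-1/4}\le\zeta(\ell_1)+\dots+\zeta(\ell_j)\le1+j^2C/q,
\end{equation}
because two lines share at most one point. For large $q$ this fails at $j=\lceil2q^{1/4}\rceil$, so $|\HH(z)|\le2q^{1/4}$.

For a set of lines $\HH$, define
$$Q_\HH(z)=\sum_{\ell\notin\HH}\ \sum_{\substack{p,p'\in\ell\\p\ne p'}}z_p^T\big(A_{pp'}-(1-c)\bar u\bar u^T\big)z_{p'} .$$
This quadratic form has zero diagonal and is bounded by $2$ in absolute value on $\Delta$. For fixed $z$ and $\HH$, its expectation is zero.

\begin{lemma}\label{quasi}
With probability $1-o(1)$, we have $Q_{\HH(z)}(z)=O(q^{-1/32})$ simultaneously for all flat $z\in\Delta$.
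\end{lemma}

\begin{proof}
Call $(\hat z,\HH)$ a \emph{test pair} if $\hat z\in\Delta$, the vector $q\hat z$ is integral, $|\HH|\le2q^{1/4}$, and
$$\sum_p\hat\zeta_p^2\le q^{-7/8},\qquad\hat\zeta(\ell)\le2q^{-1/4}\quad\text{for all }\ell\notin\HH.$$
There are $\exp(O(q\log q))$ test pairs. Fix one of them. Changing one bijection at $p$ changes $Q_\HH(\hat z)$ by at most $4\hat\zeta_p\sum_\ell\hat\zeta(\ell\setminus\{p\})$. This sum runs over the lines $\ell\notin\HH$ through $p$ with slope in the relevant group, so it has at most $2M$ terms. For fixed $p$, the sets $\ell\setminus\{p\}$ with $\ell\ni p$ are disjoint. Hence the squares of these bounds add up to at most
$$32M\sum_p\hat\zeta_p^2\sum_{\ell\ni p,\ \ell\notin\HH}\hat\zeta(\ell\setminus\{p\})^2\le64Mq^{-9/8}.$$
Thus $|Q_\HH(\hat z)|>q^{-1/32}$ has probability $\exp(-\Omega(q^{17/16}))$. With probability $1-o(1)$, this happens for no test pair. Fix bijections with this property.

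We pass to flat vectors by Maurey's sampling method \cite{Pi}. Let $z$ be flat and $\HH=\HH(z)$. Regard $z$ as a probability distribution, and let $\hat z$ be the empirical distribution of $q$ independent samples. Then $\mathbb E\sum_p\hat\zeta_p^2\le(1+C)/q$. For each $\ell\notin\HH$, McDiarmid's inequality bounds the probability that $\hat\zeta(\ell)>2q^{-1/4}$ by $2\exp(-2\sqrt q)$. Together with Markov's inequality, this shows that $(\hat z,\HH)$ is a test pair with probability $1-O(q^{-1/8})$. Since $Q_\HH$ has zero diagonal,
$$(1-1/q)\,|Q_\HH(z)|=|\mathbb E\,Q_\HH(\hat z)|\le q^{-1/32}+O(q^{-1/8}).\qedhere$$
\end{proof}

\subsection{Copositivity}

\begin{proof}[Proof of Prop.~\ref{plant}]
It remains to show that $A$ is copositive when $q$ is large and the conclusions of Lemmas \ref{gradient} and \ref{quasi} hold. Suppose not, and let $z$ minimize $z^TAz$ on $\Delta$. Then
\begin{equation}\label{kkt}
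(Az)_i=z^TAz<0\qquad\text{for every coordinate $i$ with }z_i>0.
\end{equation}
All entries of $A$ are at least $-1$, so (\ref{kkt}) gives $A_{ii}z_i<1$. By (\ref{C}), $z$ is flat. Put $\HH=\HH(z)$, let $U$ be the union of the lines of $\HH$, and let $z^\ell$ be $z$ with the blocks outside $\ell$ set to zero.

\medskip\noindent\emph{Step 1: $z$ is concentrated on one line.}
We have $z_p^TA_{pp}z_p=O(1/q)$. Counting this term once for each line of $\HH$ through $p\in U$, rather than once, causes a total error $O(|\HH|^2/q)=o(1)$. So Lemma \ref{quasi} gives
\begin{align*}
0>z^TAz={}&\sum_{\ell\in\HH}(z^\ell)^TAz^\ell+(1-c)r\sum_{p\notin U}|z_p|_E^2\\
&+(1-c)\sum_{\ell\notin\HH}\ \sum_{\substack{p,p'\in\ell\\p\ne p'}}(\bar u\cdot z_p)(\bar u\cdot z_{p'})+o(1).
\end{align*}
All terms of the three sums are nonnegative, those of the first by Lemma \ref{line}. So each of the three contributions is $o(1)$. Since $z_p\ge0$, both $|z_p|_E$ and $\bar u\cdot z_p$ are $\Omega(\zeta_p)$. Therefore
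\begin{equation}\label{small}
\sum_{\ell\in\HH}(z^\ell)^TAz^\ell=o(1),\qquad q\sum_{p\notin U}\zeta_p^2=o(1),\qquad\sum_{\ell\notin\HH}\ \sum_{\substack{p,p'\in\ell\\p\ne p'}}\zeta_p\zeta_{p'}=o(1).
\end{equation}

Let $R$ run over the rows and columns of the grid. Each $R$ has at most $q$ points, and at most $|\HH|$ of them are in $U$. Hence
$$\sum_R\zeta(R)^2\le2\sum_R\zeta(R\cap U)^2+2\sum_R\zeta(R\setminus U)^2\le\frac{4C|\HH|}q+4q\sum_{p\notin U}\zeta_p^2=o(1).$$
Any two points lie in a common row, column or line. From $\sum_{p,p'}\zeta_p\zeta_{p'}=1$ and (\ref{small}) we deduce that $\sum_{\ell\in\HH}\zeta(\ell)^2\ge1-o(1)$. On the other hand, $\sum_{\ell\in\HH}\zeta(\ell)\le1+o(1)$ by (\ref{heavy}). So some line $\ell\in\HH$ has $\zeta(\ell)=1-o(1)$.

\medskip\noindent\emph{Step 2: $z$ is supported on this line.}
By (\ref{small}) and Lemma \ref{line}, there is $t\ge0$ with
$$\sum_{p\in\ell}|z_p-tu_{p\ell}|_E=o(1).$$
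Using (\ref{facts}) and $\bar u\cdot u_{p\ell}\le1$, we get $tk\ge\sum_{p\in\ell}\bar u\cdot z_p-o(1)$. Thus $t=\Omega(1/q)$. For $p\notin\ell$, write
$$(Az)_p=t(Ax_\ell)_p+\sum_{p'\in\ell}A_{pp'}(z_{p'}-tu_{p'\ell})+\sum_{p'\notin\ell}A_{pp'}z_{p'}.$$
The entries of the first term are $\Omega(1)$, by Lemma \ref{gradient}. Those of the second are $o(1)$, by (\ref{blocks}) and (\ref{facts}). Those of the third are at least $-(1-\zeta(\ell))=-o(1)$. So $(Az)_p$ is entrywise positive, and (\ref{kkt}) forces $z_p=0$.

Thus $z$ is supported on $\ell$, and Lemma \ref{line} gives $z^TAz\ge0$. This contradiction proves Prop.~\ref{plant}, and with it Theorem \ref{main}.
\end{proof}

\section{Concluding remark}

The angular spectra of the copositive cones form an increasing sequence of finite sets, and we have identified their union. It is dense in $[\pi/2,\pi]$. It contains every rational multiple of $\pi$ in $[\pi/2,\pi)$, as well as angles whose cosine cannot be expressed by radicals.

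The theorem also bears on computation. If $(A,B)$ is a critical pair with $c>0$, then (\ref{crit}) gives $\langle A',B\rangle\ge-c\langle A',A\rangle$ for all $A'\in\Cop_n$. So $A$ is the unique copositive matrix of unit norm which is farthest from $B$, and conversely. Maximizing the angle alternately in each matrix can therefore stop at any obtuse angle with algebraic cosine, once the order is large enough.

Our construction uses very large orders, and we have not tried to estimate the first order in which a given angle appears. Nor have we determined which critical angles come from local maxima.

\end{document}
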